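# Spatial Adaptivity of Boosting with B-Splines on Separated Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the boosting update which Audrino and Bühlmann (2009) use for volatility estimation: one tensor-product B-spline is selected at a time and added with a shrunken line search, without any joint refitting. We run it from a local-average start on an over-complete dictionary, built from meshes whose widths decrease by a sufficiently large fixed ratio. We prove that early stopping alone makes the estimator spatially adaptive. At all points simultaneously, its error is bounded by a constant times the best trade-off, over all meshes, between the local approximation error and the uniform noise level. This yields the optimal adaptive pointwise rate, the minimax sup-norm rate and, up to logarithms, the minimax rates over Besov balls. The number of iterations is at most of the order of the optimal model dimension. We assume a fixed number $d$ of observed predictors on a compact window, a spline order above $d/2$, a Hölder continuous target, and geometrically mixing data satisfying density and moment conditions. The theory covers the Gaussian quasi-likelihood for conditional variances and the squared error, logistic, exponential and Poisson losses. It does not cover feedback of the fitted volatility into the predictors.

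*Keywords:* Boosting; B-splines; Conditional variance; Greedy approximation; Oracle inequality; Spatial adaptivity

## 1 Introduction

The conditional variance of a financial return may depend smoothly on the past in one region of the predictor space and change abruptly in another. A flexible estimator should then use few parameters in the first region and many in the second, without being told where these regions are. Audrino and Bühlmann (2009) proposed to leave this task to boosting (Friedman, 2001). They expand the log-variance in a large, possibly over-complete set of tensor-product B-splines, update one coefficient at a time and stop early. Their motivation is that the algorithm will find the relevant basis functions and leave the others at zero. Their theorem gives consistency of a prototype algorithm for a fixed finite basis. It says neither which basis functions are selected nor how accurate the estimate is.

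We prove that, for a suitable multi-mesh dictionary, the algorithm has the desired property in a strong form. A fine B-spline is selected only near places where the coarser meshes cannot represent the target. The final estimate is as accurate at each point as if the mesh had been chosen for that point by an oracle, up to the usual logarithmic factor. One global stopping rule achieves this for all points.

Spatial adaptivity is well understood for methods which were designed for it. Examples are wavelet thresholding (Donoho et al., 1995) and local bandwidth selection (Lepski et al., 1997; Goldenshluger and Nemirovski, 1997), and our benchmark is a spline version of the ideal window in the latter papers. Adaptive estimators of first-order volatility functions were given by Hoffmann (1999) and Comte and Rozenholc (2002).

The theory for boosting is different in nature. Bühlmann and Yu (2003) obtain minimax rates over Sobolev classes by iterating a fixed linear smoother, which involves no selection and no local adaptation. With greedy selection there are consistency results (Bickel et al., 2006; Bühlmann, 2006) and rates for linear models under eigenvalue conditions (Luo et al., 2016). Better rates are available when earlier coefficients are refitted or rescaled (Barron et al., 2008). For general dictionaries, the plain algorithm can be slow even without noise. Its error after $m$ steps can be of order $m^{-1/2}$ for a target with two terms (DeVore and Temlyakov, 1996), and its worst-case exponent on the convex hull of the dictionary is about $0.182$ (Klusowski and Siegel, 2023). A positive result must therefore use the structure of B-splines. We are not aware of an earlier pointwise oracle inequality for greedy boosting with B-splines.

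Our main tool is a family of Lyapunov functions. The algorithm is constructed to decrease one empirical risk. We show that it also decreases a localized profile risk for every location and every mesh. These monotone quantities control how far an error made in a rough region can travel, both across space and towards finer meshes.

## 2 The model

Let $X_t$ be mean-centered returns and put $Y_t=X_t^2$ and $W_t=(X_{t-1},\dots,X_{t-d})$. As in the asymptotic part of Audrino and Bühlmann (2009), the returns need not follow an ARCH model. The target and the Gaussian quasi-likelihood loss are

$$g^*(w)=\log \mathbb E[Y_t\mid W_t=w],\qquad \ell(y,u)=\tfrac12\,(u+ye^{-u}). \tag{2.1}$$

More generally, we observe a strictly stationary process $(W_t,Y_t)$ for $t=1,\dots,T$, with $W_t\in\mathbb R^d$. We allow any loss whose derivatives with respect to $u$ satisfy

$$|\ell'''(y,u)|\le \ell''(y,u), \tag{2.2}$$

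a condition taken from Bach (2010). Besides (2.1), it holds for $(y-u)^2/2$, for $e^u-yu$, and, with $y=\pm1$, for $\log(1+e^{-yu})$ and $e^{-yu}$.

We estimate on a compact box, rescaled to $\mathcal I=[0,1]^d$. Terms with $W_t\notin\mathcal I$ are omitted from all sums. Write

$$\xi_t=-\ell'(Y_t,g^*(W_t)),\qquad H_t=\ell''(Y_t,g^*(W_t)),$$

with $\xi_t=H_t=0$ if $W_t\notin\mathcal I$. The target $g^*:\mathcal I\to\mathbb R$ is defined by $\mathbb E[\xi_t\mid W_t]=0$.

Fix a spline order $k\ge2$, an integer $b\ge2$ and $\tau\in(0,1)$. The mesh widths are

$$h_j=\frac{1}{m_0b^j},\qquad m_0=\lceil\log T\rceil,$$

and $J$ is the largest index with $h_J^d\ge T^{-\tau}$. On $[0,1]$ we take the B-splines of order $k$ (degree $k-1$) with simple interior knots at the multiples of $h_j$ and $k$-fold knots at the end points, normalized to sum to one. Their $d$-fold tensor products form the set $\mathcal B_j$ of B-splines of *level* $j$, with span $V_j$. The dictionary is

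$$\mathcal B=\mathcal B_0\cup\dots\cup\mathcal B_J .$$

It is over-complete, because $V_j\subset V_{j+1}$.

The required size of $b$ is expressed through a constant of the univariate B-splines. For a given mesh, let $G$ be the matrix with entries $\int BB'/\int B$. Let $\Gamma_k$ be the supremum, over all equispaced meshes, of the largest absolute row sum of $G^{-1}$. This number is finite; Shadrin (2001) proves such a bound even for arbitrary knots. Let $A_+$ and $A_-$ be the largest and smallest values of $h\int B^2/(\int B)^2$ over all mesh widths $h$ and their B-splines. We set

$$\Lambda_k=\Gamma_k^2A_+/A_-,\qquad \theta=(\Lambda_k/b)^{d/2}. \tag{2.3}$$

For linear splines, each row of $G$ has diagonal entry $2/3$ and off-diagonal sum $1/3$. This gives $\Gamma_2=3$, $A_+/A_-=2$ and $\Lambda_2=18$.

## 3 The estimation algorithm and its properties

For functions $g$ and $F$ on $\mathcal I$, define

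$$U_g(F)=-\frac1T\sum_t\ell'(Y_t,g(W_t))F(W_t),\qquad \|F\|_T^2=\frac1T\sum_tF(W_t)^2 .$$

The algorithm uses a fixed shrinkage factor $0<\kappa\le1$ and a threshold $\lambda>0$.

**Coordinatewise gradient descent on several meshes**

*Step 1 (initialization).* For $B\in\mathcal B_0$, let $\hat u_B$ minimize $u\mapsto\sum_tB(W_t)\ell(Y_t,u)$. Put $\hat g_0=\sum_{B\in\mathcal B_0}\hat u_BB$ and $m=0$.

*Step 2 (selection).* Find the B-spline which gives the best least squares fit to the negative gradient. That is, let $B_m$ attain

$$c_m=\max_{B\in\mathcal B}\,|U_{\hat g_m}(B)|/\|B\|_T .$$

*Step 3 (stopping).* If $c_m\le\lambda$, stop and put $M(\lambda)=m$.

*Step 4 (line search).* Let $\beta_m$ minimize $\beta\mapsto\sum_t\ell\big(Y_t,\hat g_m(W_t)+\beta B_m(W_t)\big)$. Put

$$\hat g_{m+1}=\hat g_m+\kappa\beta_mB_m,$$

increase $m$ by one and return to Step 2.

Ties may be broken in any fixed way. Steps 2 and 4 are those of Audrino and Bühlmann (2009), applied to observed predictors. The dictionary, the start and the stopping rule differ from theirs. For the loss (2.1), $\hat u_B$ is the logarithm of a local average of squared returns.

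### 3.1 Connections to the Lasso and to greedy approximation

The sparsity of boosting is often explained by its similarity to the Lasso (Efron et al., 2004). Equivalence requires special designs, however, and guarantees for the Lasso do not transfer in general (Vogt, 2018). We analyze the iterations directly.

For a uniform design, the number $\theta$ in (2.3) bounds the $\ell^1$-norm of the projection of a fine B-spline onto a coarser spline space, when all B-splines are standardized. Thus $\theta<1$ is an exact recovery condition between levels, in the sense of Tropp (2004) and Gribonval and Vandergheynst (2006).

Such a condition does not by itself localize the algorithm. Neighboring B-splines of the same level overlap however large $b$ is. An update creates residuals for its neighbors, which may be selected in turn, so that fine B-splines can spread sideways into a smooth region. To control this, we take a weight $\omega$ which decays exponentially on the scale $h_j$ around a given location, and consider

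$$L_\omega(g)=\frac1T\sum_t\omega(W_t)\,\ell(Y_t,g(W_t)),\qquad \mathcal P_\omega(g)=\inf_{v\in V_j}L_\omega(g+v). \tag{3.1}$$

Steps of level at most $j$ leave $\mathcal P_\omega$ unchanged. We prove that every finer step decreases it (Lemma 5). The algorithm never computes these quantities.

### 3.2 Asymptotic theory

Put $N_t=1+|\xi_t|+H_t$. Our assumptions are as follows.

**(A1)** The process $(W_t,Y_t)$ is $\alpha$-mixing, with coefficients that decay geometrically.

**(A2)** On $\mathcal I$, the variable $W_t$ has a density $p$. Both $p$ and $a(w)=\mathbb E[H_t\mid W_t=w]$ are continuous and positive on $\mathcal I$. For some $q>2$, we have $\sup_{w\in\mathcal I}\mathbb E[N_t^q\mid W_t=w]<\infty$. There are $t_0$ and $C$ such that, for all $t\ge t_0$ and all boxes $A\subset\mathcal I$,

$$\mathbb E\big[N_0N_t\,1\{W_0\in A,\ W_t\in A\}\big]\le C\,\mathrm{vol}(A)^2 .$$

**(A3)** The function $g^*$ has Hölder smoothness $\gamma\in(0,k]$, and $d/(2\gamma+d)\le\tau<1-2/q$.

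**(A4)** The dictionary satisfies $k>d/2$ and $\theta<1-\kappa/2$.

Conditions like (A1) and (A2) are customary for uniform convergence of smoothers; see Hansen (2008). The exponent $\gamma$ is only a lower bound on the smoothness and does not determine the rates below. Assumption (A4) does not involve the data. Its second part holds for all $d$ and $\kappa$ if $b>4\Lambda_k$. For bivariate linear splines with $\kappa=0.1$, it holds if $b\ge19$.

Let $|\cdot|$ denote the $\ell^1$-norm on $\mathbb R^d$. For a constant $\eta>0$, define the local approximation error and the oracle error by

$$E_j(x)=\inf_{u\in V_j}\ \sup_{y\in\mathcal I}\ e^{-\eta|y-x|/h_j}\,|g^*(y)-u(y)|,$$

$$R(x,\lambda)=\min_{0\le j\le J}\big\{E_j(x)+\lambda h_j^{-d/2}\big\}.$$

Put $\lambda_T=\sqrt{\log T/T}$. Then $\lambda_Th_j^{-d/2}$ is the usual uniform stochastic error of a smoother with bandwidth $h_j$.

**Theorem 1.** *Assume (2.2) and (A1)–(A4). There are positive constants $\eta$, $\varepsilon$, $K$ and $C$ such that the following holds with probability tending to one, simultaneously for all $\lambda\ge K\lambda_T$. The algorithm is well defined and stops after finitely many steps. Moreover:*

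*(a) For every $x\in\mathcal I$,*

$$|\hat g_{M(\lambda)}(x)-g^*(x)|\le C\,R(x,\lambda).$$

*(b) For every $x\in\mathcal I$ and $0\le j\le J$ with $E_j(x)\le\varepsilon\lambda h_j^{-d/2}$, no B-spline of level greater than $j$ whose support contains $x$ is ever added to the fit.*

*(c) We have $M(\lambda)=0$ for $\lambda\ge1$, and in general*

$$M(\lambda)-M(2\lambda)\le C\lambda^{-2}\int_{\mathcal I}R(x,\lambda)^2\,dx .$$

*The constants and the convergence of the probability are uniform over processes which share the bounds in (A1)–(A3), including lower bounds and moduli of continuity for $p$ and $a$.*

Appendix A contains the proof. In part (a), the best mesh may change from point to point. Part (b) says that the superfluous fine coefficients are exactly zero along the whole path. The constant $K$ depends on the process, but the choice $\lambda=\log T/\sqrt T$ is admissible for large $T$ without knowledge of $K$.

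Some separation of the meshes is needed for part (b). Take $d=1$, $k=2$, $b=2$, a uniform design and squared error without noise. Suppose the residual is the linear spline with values $\pm1$ alternating at the knots of mesh $h$. The best B-spline of that mesh reduces the squared error by $h/6$, while one of mesh $h/2$ reduces it by $h/3$. The algorithm therefore refines, although the coarse mesh represents the residual exactly. We do not know whether part (a) remains true for $b=2$.

## 4 Rates and examples

### 4.1 Smoothness classes

**Corollary 1.** *Under the assumptions of Theorem 1, let $K\lambda_T\le\lambda\le T^{-1/4}$ and $\hat g=\hat g_{M(\lambda)}$. With probability tending to one, the following statements hold, with constants which may depend on the parameters named in them.*

*(i) Suppose that $|g^*(y)-P(y)|\le L|y-x|^s$ for all $y\in\mathcal I$, where $0<s\le k$ and $P$ is a polynomial of degree less than $k$. Then*

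$$|\hat g(x)-g^*(x)|\le C\lambda^{2s/(2s+d)} .$$

*In particular, this bound holds in the sup-norm if $g^*$ has Hölder smoothness $s$.*

*(ii) Suppose that $g^*$ lies in a ball of radius $L$ in the Besov space $B^s_{\pi,\infty}(\mathcal I)$, with $1\le\pi<\infty$ and $d/\pi<s<k$. Put $s'=s-d/\pi$ and $r_0=\pi(2s+d)/d$. Then*

$$\|\hat g-g^*\|_{L_r(\mathcal I)}\le C\begin{cases}\lambda^{2s/(2s+d)}, & 1\le r<r_0,\\[2pt] \lambda^{2(s'+d/r)/(2s'+d)}, & r_0<r\le\infty .\end{cases}$$

*For $r=r_0$, the first bound holds with an additional factor $(\log T)^{1/r}$. Furthermore,*

$$M(\lambda)\le C\lambda^{-2d/(2s+d)} .$$

The proof is in Appendix B.

Take $\lambda=K\lambda_T$. The rate in (i) is then $(\log T/T)^{s/(2s+d)}$. For Gaussian regression, which our assumptions include, this is the minimax sup-norm rate (Stone, 1982) and the best pointwise rate under unknown smoothness (Lepski, 1990). The rates in (ii) are those of wavelet thresholding. They are minimax for $r>r_0$ and within a logarithmic factor of minimax otherwise (Donoho et al., 1995; Delyon and Juditsky, 1996). One run of the algorithm attains all of them.

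The number of steps is at most of order $N=(T/\log T)^{d/(2s+d)}$, and the $L_2$-error is at most of order $N^{-s/d}$. This is the rate of best $N$-term spline approximation on these classes. It is faster than $N^{-1/2}$ whenever $s>d/2$.

### 4.2 Two volatility examples

Consider first the nonparametric ARCH($d$) model $X_t=\sigma(W_t)Z_t$. Let $\sigma$ be continuous on $\mathbb R^d$, bounded and bounded away from zero. Let the innovations be independent and identically distributed, with mean zero, variance one, $\mathbb E|Z_t|^{2q}<\infty$ for some $q>2$, and a bounded, continuous, positive density.

The $d$-step transition density of $W_t$ is then bounded and continuous. It is also bounded below on compact sets, uniformly in the starting point. Doeblin's condition gives (A1), and $p$ is continuous and positive. We have $a\equiv1/2$. The last part of (A2) follows for $t>d$ by conditioning on the returns up to time zero. Hence, under (A3) and (A4), Theorem 1 and Corollary 1 apply to $g^*=\log\sigma^2$.

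Second, let $\bar\sigma_t^2$ be a stationary GARCH(1,1) filter of the returns, with fixed coefficients. Take $W_t=(X_{t-1},\bar\sigma_{t-1}^2)$ and $Y_t=X_t^2/\bar\sigma_t^2$. The forecast

$$\hat\sigma_t^2=\bar\sigma_t^2\exp\big(\hat g(X_{t-1},\bar\sigma_{t-1}^2)\big)$$

has the spline-GARCH form of Audrino and Bühlmann (2009), with the volatility argument held at the parametric model. Under (A4), and on any window where (A1)–(A3) hold, the best correction of this form is estimated with the accuracy of Theorem 1.

## 5 Conclusions

On sufficiently separated meshes, greedy B-spline boosting with early stopping performs a local choice of resolution. Under (A1)–(A4), it satisfies a pointwise oracle inequality, leaves unnecessary fine coefficients at zero, and needs no more iterations than the order of the optimal model dimension.

The result is asymptotic, and the mesh ratio which we require is large for samples of a few thousand returns. Whether the oracle inequality holds for dyadic meshes is a natural next question. Our proof also leaves out discontinuous targets, stopping by sample splitting, and the recursive version of the algorithm in which the current volatility estimate is itself a predictor.

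## A Proof of Theorem 1

Three classical devices are adapted here to the greedy iterations. Slowly varying exponential weights go back to Combes and Thomas (1973). Lemma 1 is related to the superapproximation property of Nitsche and Schatz (1974). The passage from local mean squares to the sup-norm follows Campanato (1964).

We write $\|\cdot\|$ for the sup-norm on $\mathcal I$, and $e_m=\hat g_m-g^*$. A *cell* of level $j$ is a closed cube of the grid with mesh $h_j$. Polynomials have degree less than $k$ in each variable. The center of the support of $B$ is $x_B$, and $p_B$, $a_B$, $\omega_B$ and $\zeta_B$ denote values of the corresponding functions at $x_B$.

The small parameter $\eta\in(0,1)$ is fixed at the end of Section A.3. Until then, the constants in $C$, $O(\cdot)$ and $\asymp$ do not depend on it. Terms $o(1)$ are bounded by deterministic null sequences, uniformly in all indices, and $T$ is so large that they are at most $\eta$. By (A3),

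$$h_0\to0,\qquad \lambda_Th_J^{-d/2}\to0,\qquad h_J^\gamma\le C\lambda_Th_J^{-d/2}. \tag{A.1}$$

### A.1 Splines and weights

A B-spline $B\in\mathcal B_j$ is supported on a box with sides at most $kh_j$, and $\int B\asymp\int B^2\asymp h_j^d$.

Each univariate B-spline has a dual function $\psi_B$, which vanishes outside the support of $B$ and satisfies $\int|\psi_B|\le C$ and $\int\psi_BB'=1\{B=B'\}$ for $B'$ of the same level (Schumaker, 2007, Theorem 4.41). Tensor products of the dual functions define a projector $Q_j$ onto $V_j$. It is the composition of $d$ uniformly bounded univariate projectors. The coefficient of $B$ in $Q_jF$ is at most $C\sup_{\operatorname{supp}B}|F|$ in absolute value. Hence, for every $u\in V_j$,

$$|F-Q_jF|(y)\le C\sup_{|y'-y|\le Ch_j}|F-u|(y').$$

For $g_j^*=Q_jg^*$ and all $x,y\in\mathcal I$, this gives

$$\|g^*-g_j^*\|\le Ch_j^\gamma,\qquad |g^*-g_j^*|(y)\le CE_j(x)\,e^{\eta|y-x|/h_j}. \tag{A.2}$$

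To each cell of level $j\le J$, with center $z$, we attach the *weight of level $j$*

$$\omega(y)=\prod_{n=1}^d\operatorname{sech}\big(3\eta(y_n-z_n)/h_j\big).$$

It satisfies $\omega(y)\asymp e^{-3\eta|y-z|/h_j}$ and $|\partial_n^l\omega|\le C\eta h_j^{-l}\omega$ for $1\le l\le k$. If $B$ has level at least $j$, then $\omega=(1+O(\eta))\omega_B$ on the support of $B$.

**Lemma 1.** *Let $\omega$ be a weight of level $j$, and let $B\in\mathcal B_i$ with $j\le i\le J$. Then*

$$\frac{\omega B}{\omega_B}=B+\sum_{l=i}^J\sum_{B'\in\mathcal B_l}\alpha_{B'}B'+\rho,\qquad \sum_{l=i}^J\sum_{B'\in\mathcal B_l}|\alpha_{B'}|\,h_l^{d/2}\le C\eta h_i^{d/2}.$$

*The remainder $\rho$ vanishes outside a box with sides at most $Ch_i$, and $\|\rho\|\le C\eta(h_J/h_i)^k$.*

*Proof.* Put $F=(\omega/\omega_B-1)B$, so that $\|F\|\le C\eta$. Between the knots we have $\partial_n^kB=0$, and Leibniz' rule gives $|\partial_n^kF|\le C\eta h_i^{-k}$.

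On a line parallel to the $n$th axis, $F$ has $k-2$ continuous derivatives, and the next derivative jumps only at knots of level $i$. Subtracting a univariate spline of level $i$ removes these jumps. The univariate projector of level $l\ge i$ reproduces this spline and all polynomials. By Taylor's formula, its error on $F$ is at most $C\eta(h_l/h_i)^k$. Telescoping over the $d$ directions gives

$$\|F-Q_lF\|\le C\eta(h_l/h_i)^k .$$

Now write $F=Q_iF+\sum_{l=i+1}^J(Q_l-Q_{l-1})F+\rho$, where $\rho=F-Q_JF$. All terms vanish outside a box with sides at most $Ch_i$. The term of level $l$ lies in $V_l$ and has at most $C(h_i/h_l)^d$ non-zero coefficients, each bounded by $C\eta(h_l/h_i)^k$. It therefore contributes at most $C\eta h_i^{d/2}(h_l/h_i)^{k-d/2}$ to the sum in the lemma. These contributions are summable because $k>d/2$. □

### A.2 An event of high probability

Define

$$\mu(F)=\frac1T\sum_tF(W_t),\qquad \nu(F)=\frac1T\sum_tH_tF(W_t),\qquad \xi(F)=\frac1T\sum_t\xi_tF(W_t).$$

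**Lemma 2.** *With probability tending to one, the following statements hold.*

*(i) For every cube $A$ of the grid with mesh $h_J/m_0$,*

$$\mu(1_A)=(1+o(1))\int_Ap,\qquad \nu(1_A)=(1+o(1))\int_Aap .$$

*(ii) For all $\omega$, $B$ and $\rho$ as in Lemma 1, and each $F\in\{B,\omega B,\rho\}$,*

$$|\xi(F)|\le C\lambda_Th_i^{d/2}\|F\| .$$

*Proof.* Choose $\chi$ with $1/q<\chi<(1-\tau)/2$. The probability that $N_t>T^\chi$ for some $t\le T$ is at most $CT^{1-\chi q}$, which tends to zero.

Let $F$ be a deterministic function with $\|F\|\le1$ which vanishes outside a box of volume at most $w$, where $T^{-\tau}m_0^{-d}\le w\le C$. Let $S_t$ be $F(W_t)1\{N_t\le T^\chi\}$ multiplied by one of $1$, $H_t$ and $\xi_t$. The truncation changes the mean by at most $CwT^{-\chi(q-1)}\le CwT^{-1/2}$.

By (A2), $|\operatorname{Cov}(S_0,S_t)|$ is at most $Cw$ for all $t$, and at most $Cw^2$ for $t\ge t_0$. By Davydov's inequality it is also at most $C\alpha(t)^{1-2/q}$. The geometric mean of the last two bounds gives $\sum_{t\ge0}|\operatorname{Cov}(S_0,S_t)|\le Cw$.

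We use Theorem 2 of Merlevède et al. (2009). It states that a sum of $T$ centered, geometrically $\alpha$-mixing variables bounded by $D$ exceeds $x$ in absolute value with probability at most

$$2\exp\Big(-\frac{x^2}{C\,(Tv^2+D^2+xD\log^2T)}\Big).$$

Here $v^2$ bounds the variance plus twice the sum of the absolute autocovariances, and $C$ depends only on the mixing bound. Take $D=2T^\chi$, $v^2=Cw$ and $x=C'\sqrt{Tw\log T}$. By the choice of $\chi$, the term $Tv^2$ dominates the denominator. The probability is thus $O(T^{-3})$ if $C'$ is large.

There are $O(T^2)$ functions in (i) and (ii), so a union bound applies. For (i), note that $x/T=o(w)$. For (ii), note that $\mathbb E[\xi_tF(W_t)]=0$. □

From now on we work on this event, and the argument is deterministic.

Let $I$ be a cell of level $i\le J$. If $F$ is bounded by one and has Lipschitz constant at most $C/h_i$ on $I$, then it varies by $O(1/m_0)$ on each cube of Lemma 2(i). Hence $\nu(F1_I)=\int_IFap+o(h_i^d)$, and similarly for $\mu$. Since $a$ and $p$ are uniformly continuous, we obtain for $B\in\mathcal B_i$ and $u\in V_i$

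$$\nu(uB)=a_Bp_B\int uB+o(1)\|u\|h_i^d,\qquad \|B\|_T^2=(1+o(1))\,p_B\int B^2. \tag{A.3}$$

For polynomials $P$, equivalence of norms in finite dimension gives

$$\nu(|P|^l1_I)\asymp h_i^d\sup_I|P|^l\qquad(l=1,2). \tag{A.4}$$

Put $\zeta=a\sqrt p$. For $u\in V_j$, let $\tilde u$ be the spline obtained by multiplying the coefficient of each $B$ by $\zeta_B$. Then $\|\tilde u-\zeta u\|=o(1)\|u\|$. The matrix $G$ of the tensor-product basis is a Kronecker power, so that $\|\tilde u\|\le\Gamma_k^d\max_B|\int\tilde uB|/\int B$. With (A.3), this yields the stability inequality

$$\|\zeta u\|\le(1+o(1))\,\Gamma_k^d\max_{B\in\mathcal B_j}\frac{|\nu(uB)|}{\sqrt{p_B}\int B}\qquad(u\in V_j). \tag{A.5}$$

Finally, (2.2) implies that $\ell''$ changes by a factor of at most $e^\delta$ when its second argument moves by $\delta$. Let $g$ and $g'$ be within $\delta\le1$ of $g^*$ in the sup-norm. Taylor's formula gives

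$$U_g(F)-U_{g'}(F)=\nu\big((g'-g)F\big)+O(\delta)\,\nu\big(|g'-g|\,|F|\big), \tag{A.6}$$

$$L_\omega(g')-L_\omega(g)=-U_g\big(\omega(g'-g)\big)+\tfrac12(1+O(\delta))\,\nu\big(\omega(g'-g)^2\big). \tag{A.7}$$

In (A.6), closeness is needed only on the support of $F$. Formula (A.7) also holds for $\omega\equiv1$. Note that $U_{g^*}=\xi$.

### A.3 One step of the algorithm

**Lemma 3.** *Step 1 is well defined and $\|e_0\|=o(1)$. Suppose that $\|e_m\|\le\eta$ and that $B_m$ has level $i$. Then $\beta_m$ exists and is unique, and*

$$\beta_m=(1+O(\eta))\frac{U_{\hat g_m}(B_m)}{\nu(B_m^2)},\qquad |\beta_m|\le C\min\{\eta,\ c_mh_i^{-d/2}\}. \tag{A.8}$$

*In particular, $\|e_{m+1}\|\le C_0\eta$ for a constant $C_0\ge1$.*

*Proof.* Both one-dimensional problems are strictly convex, by (2.2) and (A.3).

For Step 1, let $\delta\to0$ more slowly than $\lambda_Th_0^{-d/2}$ and than the largest oscillation of $g^*$ on the supports in $\mathcal B_0$. By (A.6) and Lemma 2(ii), $U_u(B)$ has opposite signs at the constant functions $u=g^*(x_B)\pm\delta$. Thus $|\hat u_B-g^*(x_B)|\le\delta$. The B-splines form a partition of unity, so $\|e_0\|=o(1)$.

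For the line search, write $g=\hat g_m$ and $B=B_m$. The same two facts give $|U_g(B)|\le C\eta h_i^d$. For $|\beta|\le2|U_g(B)|/\nu(B^2)=O(\eta)$, formula (A.6) reads

$$U_{g+\beta B}(B)=U_g(B)-(1+O(\eta))\,\beta\,\nu(B^2).$$

This function of $\beta$ has a zero in the stated range, and (A.8) follows. □

The next lemma shows that a weighted refit on level $j$ would change every finer gradient by only a fraction of the largest one.

**Lemma 4.** *Let $g\in V_J$ satisfy $\|g-g^*\|\le C_0\eta$. Let $c\ge\lambda_T$ be such that $|U_g(B)|\le c\|B\|_T$ for all $B\in\mathcal B$. Let $\omega$ be a weight of level $j$. Then*

$$|U_g(\omega B)-\omega_BU_g(B)|\le C\eta\,\omega_B\,c\,\|B\|_T\qquad(B\in\mathcal B_i,\ i\ge j). \tag{A.9}$$

*Moreover, $L_\omega(g+v)$ has a minimizer $v\in V_j$ with $\|v\|\le C\min\{\eta,\ ch_j^{-d/2}\}$ and*

$$\nu(|v|B)\le(\theta+C\eta)\,c\,\|B\|_T\qquad(B\in\mathcal B_i,\ i>j). \tag{A.10}$$

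*Proof.* Put $e=g-g^*$. For $B\in\mathcal B_J$, formula (A.6) gives

$$\nu(eB)=\xi(B)-U_g(B)+O(\eta)\|e\|h_J^d .$$

By (A.1), (A.2) and Lemma 2(ii), it follows that $|\nu((g-g_J^*)B)|\le Cch_J^{d/2}+C\eta\|e\|h_J^d$. Apply (A.5) to $g-g_J^*$ and absorb the last term. This gives

$$\|e\|\le Cch_J^{-d/2}.$$

Now apply $U_g$ to the expansion in Lemma 1. The double sum contributes at most $C\eta ch_i^{d/2}$. For the remainder, since $k>d/2$,

$$|U_g(\rho)|\le|\xi(\rho)|+C\|e\|\,\nu(|\rho|)\le C\eta\lambda_Th_i^{d/2}+C\eta\,c\,h_J^{-d/2}(h_J/h_i)^kh_i^d\le C\eta ch_i^{d/2}.$$

This proves (A.9).

For $v\in V_j$ and $B\in\mathcal B_j$, put $\Phi_B(v)=U_{g+v}(\omega B)/\omega_B$. By (A.6) and Lemma 2(ii), $|\Phi_B(0)|\le C\eta h_j^d$. For $\|v\|\le\delta\le1/2$, we also have

$$\nu(vB)+\Phi_B(v)=\Phi_B(0)+O(\eta+\delta)\|v\|h_j^d. \tag{A.11}$$

Define $v'\in V_j$ by $\nu(v'B)=\nu(vB)+\Phi_B(v)$ for all $B\in\mathcal B_j$. By (A.5), this linear system has a unique solution, and $\|v'\|\le C_1\eta+C_1(\eta+\delta)\delta$. For $\delta=2C_1\eta$ and small $\eta$, the continuous map $v\mapsto v'$ sends the ball of radius $\delta$ into itself. Brouwer's theorem provides a fixed point $v$. It satisfies $\Phi_B(v)=0$ for all $B\in\mathcal B_j$, so it is a global minimizer by convexity.

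At this point, (A.11), (A.9) and (A.3) give

$$|\nu(vB)|\le(1+C\eta)\,c\,\Big(p_B\int B^2\Big)^{1/2}+C\eta\|v\|h_j^d .$$

Since $\int B^2/(\int B)^2\le(A_+/h_j)^d$, inequality (A.5) yields

$$\|\zeta v\|\le(1+C\eta)\,c\,(\Gamma_k^2A_+/h_j)^{d/2}.$$

For $B\in\mathcal B_i$ with $i>j$, we conclude from (A.3) that

$$\nu(|v|B)\le(1+C\eta)\|\zeta v\|\sqrt{p_B}\int B\le(1+C\eta)\|\zeta v\|\,(h_i/A_-)^{d/2}\|B\|_T .$$

As $h_i/h_j\le1/b$, this is (A.10). □

**Lemma 5.** *There is $\varepsilon_1>0$ such that the following holds for all sufficiently small $\eta$. Suppose that $\|e_m\|\le\eta$ and $c_m\ge\lambda_T$. Then, for every weight $\omega$ of level $j$,*

$$\mathcal P_\omega(\hat g_{m+1})\le\mathcal P_\omega(\hat g_m)-\varepsilon_1\,\omega_{B_m}c_m^2\,1\{B_m\text{ has level}>j\}. \tag{A.12}$$

*If $\omega$ has level zero, or if $\omega\equiv1$, then also*

$$L_\omega(\hat g_{m+1})\le L_\omega(\hat g_m)-\varepsilon_1\,\omega_{B_m}c_m^2. \tag{A.13}$$

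*Proof.* Write $g=\hat g_m$, $B=B_m$ and $\beta=\beta_m$. If $B$ has level at most $j$, then $B\in V_j$ and $\mathcal P_\omega$ is unchanged.

Otherwise, take $v$ from Lemma 4 with $c=c_m$. Greedy selection means that $|U_g(B)|=c_m\|B\|_T$. Hence (A.6), (A.9) and (A.10) give

$$|U_{g+v}(\omega B)-\omega_BU_g(B)|\le(\theta+C\eta)\,\omega_B|U_g(B)| .$$

By (A.7) and (A.8),

$$\begin{aligned}\mathcal P_\omega(\hat g_{m+1})-\mathcal P_\omega(\hat g_m)&\le L_\omega(g+v+\kappa\beta B)-L_\omega(g+v)\\&\le-\kappa\beta\,U_{g+v}(\omega B)+\tfrac12(1+C\eta)\kappa^2\beta^2\omega_B\,\nu(B^2)\\&\le-\kappa\,\omega_B\,\frac{U_g(B)^2}{\nu(B^2)}\,\Big(1-\theta-\frac\kappa2-C\eta\Big).\end{aligned}$$

By (A4), the last bracket is bounded away from zero for small $\eta$. Also $U_g(B)^2/\nu(B^2)\asymp c_m^2$. This proves (A.12). The same computation with $v=0$ proves (A.13), because (A.9) then holds for every $B\in\mathcal B$. □

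We now fix $\eta$ so small that Lemmas 3–5 hold and that the factor $\frac12(1+O(\delta))$ in (A.7) lies in $[\frac14,1]$ for all functions used below. From here on, constants may depend on $\eta$, but not on $K$.

### A.4 Control of the whole path

**Lemma 6.** *Let $K$ be sufficiently large. For every $m$ up to and including the stopping time for the threshold $K\lambda_T$, the iterate $\hat g_m$ is well defined and $\|e_m\|\le\eta$.*

*Further, let $I$ be a cell of level $j$ with weight $\omega$, and let $x\in I$. Let $v$ be the minimizer from Lemma 4 for $g=\hat g_m$. Put $D=\sum\omega_{B_n}c_n^2$, where the sum is over those $n<m$ for which $B_n$ has level greater than $j$. Then*

$$\nu\big(\omega(e_m+v)^2\big)+D\le C\big(h_j^dE_j(x)^2+\lambda_T^2\big). \tag{A.14}$$

*Proof.* We use induction on $m$. Assume that $\|e_n\|\le\eta$ for all $n<m$. These steps satisfy $c_n>K\lambda_T$. By Lemma 3, $\hat g_m$ exists and $\|e_m\|\le C_0\eta$. Thus Lemma 4 applies to $\hat g_m$, with $c=\max\{c_m,\lambda_T\}$.

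*The local inequality.* Put $f=\hat g_m+v$. Both $\hat g_0$ and $g_j^*$ lie in $V_j$. Summing (A.12) therefore gives

$$L_\omega(f)+\varepsilon_1D\le\mathcal P_\omega(\hat g_0)\le L_\omega(g_j^*).$$

Expand both sides at $g^*$ by (A.7):

$$\tfrac14\nu\big(\omega(f-g^*)^2\big)+\varepsilon_1D\le\nu\big(\omega(g_j^*-g^*)^2\big)+\xi\big(\omega(f-g_j^*)\big). \tag{A.15}$$

By (A.2) and summation over the cells of level $j$, the first term on the right is at most $Ch_j^dE_j(x)^2$. Similarly, $\nu(\omega)\le Ch_j^d$.

For the noise term, write $f-g_j^*=u+\phi$. Here $\phi$ is the sum of the updates $\kappa\beta_nB_n$ of level greater than $j$, and $u\in V_j$. Lemma 2(ii), (A.8) and $c_n>K\lambda_T$ give

$$|\xi(\omega\phi)|+\lambda_Th_j^{-d/2}\nu(\omega|\phi|)\le C\lambda_T\sum\omega_{B_n}c_n\le CD/K .$$

By the dual functions and (A.4), the coefficient of $B$ in $u$ is at most $Ch_j^{-d}\nu(|u|1_{\operatorname{supp}B})$ in absolute value. Using Lemma 2(ii), then $|u|\le|f-g_j^*|+|\phi|$, and then the Cauchy–Schwarz inequality, we obtain

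$$|\xi(\omega u)|\le C\lambda_Th_j^{-d/2}\nu(\omega|u|)\le C\lambda_T\,\nu\big(\omega(f-g_j^*)^2\big)^{1/2}+CD/K .$$

The first term on the right is at most

$$\tfrac18\nu\big(\omega(f-g^*)^2\big)+Ch_j^dE_j(x)^2+C\lambda_T^2 .$$

Insert these bounds in (A.15) and take $K$ large. This proves (A.14).

For a weight of level zero, we can also sum (A.13) and expand at $g^*$. The noise term $\xi(\omega(\hat g_m-\hat g_0))$ is absorbed in the same way as $\xi(\omega\phi)$. This gives

$$\nu(\omega e_m^2)\le4\nu(\omega e_0^2)=o(1)h_0^d. \tag{A.16}$$

*The uniform bound.* Fix $x$ and nested cells $I_0\supset\dots\supset I_J\ni x$. Put

$$\|F\|_{(j)}^2=h_j^{-d}\nu(F^21_{I_j}),\qquad \delta_j=h_j^\gamma+\lambda_Th_j^{-d/2}.$$

The weight of a cell is bounded below on that cell, and $E_j(x)\le Ch_j^\gamma$. By (A.14), there are therefore polynomials $P_j$ with $\|e_m-P_j\|_{(j)}\le C\delta_j$. From (A.4) and (A.16) we get

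$$\sup_{I_0}|P_0|\le C\delta_0+o(1),\qquad \sup_{I_{j+1}}|P_{j+1}-P_j|\le C(\delta_j+\delta_{j+1}).$$

On $I_J$, the function $e_m-P_J$ differs from the polynomial $\hat g_m-g_J^*-P_J$ by at most $Ch_J^\gamma$. Hence $\sup_{I_J}|e_m-P_J|\le C\delta_J$, again by (A.4). Adding up,

$$|e_m(x)|\le C\sum_{j=0}^J\delta_j+o(1)\le C\big(h_0^\gamma+\lambda_Th_J^{-d/2}\big)+o(1).$$

By (A.1), this is at most $\eta$ for large $T$, uniformly in $x$ and $m$. The induction is complete. □

### A.5 Completion of the proof

Let $L_1$ be the empirical risk with $\omega\equiv1$. It is bounded below on $\{g:\|g-g^*\|\le\eta\}$. By (A.13), each step decreases it by at least $\varepsilon_1K^2\lambda_T^2$. Hence $M(K\lambda_T)<\infty$. A larger threshold stops the same path no later, so Lemma 6 applies for every $\lambda\ge K\lambda_T$.

*Part (b).* Let $I$ be a cell of level $j$ containing $x$. Suppose that a B-spline of level greater than $j$, with support meeting $I$, is added before time $M(\lambda)$. Then $D\ge\lambda^2/C$ in (A.14), and thus

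$$\lambda^2\le C\big(h_j^dE_j(x)^2+\lambda_T^2\big)\le C(\varepsilon^2+K^{-2})\lambda^2 .$$

This is impossible for small $\varepsilon$ and large $K$. We have proved (b), and also that $\hat g_{M(\lambda)}$ is a polynomial on $I$ under the hypothesis of (b).

*Part (a).* Let $j_0$ attain the minimum in $R(x,\lambda)$. Let $j$ be the first index in $\{j_0,\dots,J\}$ with $E_j(x)\le\varepsilon\lambda h_j^{-d/2}$, and put $j=J$ if there is none. The sequence $E_j(x)$ is non-increasing. If $j>j_0$, then $\varepsilon\lambda h_{j-1}^{-d/2}<E_{j-1}(x)\le E_{j_0}(x)$. In all cases, therefore,

$$E_j(x)+\lambda h_j^{-d/2}\le C\,R(x,\lambda).$$

On a cell $I$ of level $j$ containing $x$, the estimate is a polynomial, either by the proof of (b) or because $j=J$. At the stopping time, Lemma 4 applies with $c=\lambda$ and gives $\|v\|\le C\lambda h_j^{-d/2}$. Together with (A.14) and (A.2), this yields

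$$h_j^{-d}\,\nu\big((\hat g_{M(\lambda)}-g_j^*)^21_I\big)\le C\big(E_j(x)+\lambda h_j^{-d/2}\big)^2 .$$

Now (A.4) and (A.2) give (a).

*Part (c).* By (A.6) and Lemmas 2 and 3, $c_0=o(1)$. Hence $M(\lambda)=0$ for $\lambda\ge1$. Put $m_1=M(2\lambda)$ and $m_2=M(\lambda)$. By (A.13) and (A.7),

$$\varepsilon_1\sum_{m_1\le n<m_2}c_n^2\le L_1(\hat g_{m_1})-L_1(\hat g_{m_2})\le\nu(e_{m_1}^2)+\xi(\hat g_{m_2}-\hat g_{m_1}).$$

The last term is at most $CK^{-1}\sum_{m_1\le n<m_2}c_n^2$ and can be absorbed. Part (a), applied with threshold $2\lambda$, now gives

$$(m_2-m_1)\lambda^2\le C\,\nu\big(R(\cdot,\lambda)^2\big).$$

Since $E_j(x)\le e^{\eta|x-x'|/h_j}E_j(x')$, the function $R(\cdot,\lambda)$ varies by a bounded factor on each cell of level $J$. Such a cell has $\nu$-mass at most $Ch_J^d$. We may thus replace $\nu$ by Lebesgue measure, which proves (c).

All constants and null sequences above depend on the process only through the bounds listed in the theorem. This gives the stated uniformity. □

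## B Proof of Corollary 1

By (A2) and (A3) we may apply Theorem 1, and by (A3) and (A.2) we have $E_J(x)\le\lambda h_J^{-d/2}$ for all $x$ when $T$ is large. Let $j(x)$ be the first index with $E_j(x)\le\lambda h_j^{-d/2}$. Then

$$R(x,\lambda)\le2\lambda h_{j(x)}^{-d/2}.$$

The value $2\lambda h_0^{-d/2}$, which arises when $j(x)=0$, is negligible in all the stated rates, because $h_0^{-1}=\lceil\log T\rceil$ and $\lambda\le T^{-1/4}$.

*Part (i).* Taking $u=P$ in the definition of $E_j$ gives $E_j(x)\le Ch_j^s$. If $j(x)>0$, then $\lambda h_{j(x)-1}^{-d/2}<Ch_{j(x)-1}^s$. Hence $h_{j(x)}\ge\lambda^{2/(2s+d)}/C$, and the claim follows from Theorem 1(a).

*Part (ii).* By Jackson's inequality for tensor-product splines (Dahmen et al., 1980), there are $u_j\in V_j$ with $\|g^*-u_j\|_{L_\pi}\le Ch_j^s$ for all $j\ge0$. Equivalence of norms for polynomials gives, for $l\ge j$,

$$\Big(\sum_{I\text{ of level }j}\sup_I|u_{l+1}-u_l|^\pi\Big)^{1/\pi}\le Ch_l^{-d/\pi}\|u_{l+1}-u_l\|_{L_\pi}\le Ch_l^{s'} .$$

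Since $s'>0$, summation over $l\ge j$ shows that $\sum_I\sup_I|g^*-u_j|^\pi\le Ch_j^{s'\pi}$. Moreover,

$$E_j(x)^\pi\le\sum_Ie^{-\pi\eta\operatorname{dist}(x,I)/h_j}\sup_I|g^*-u_j|^\pi .$$

It follows that $\|E_j\|_{L_\pi}\le Ch_j^s$ and $\|E_j\|\le Ch_j^{s'}$.

By Markov's inequality, the set $\{x:j(x)>j\}$ has volume at most $C\min\{1,(h_j^{s+d/2}/\lambda)^\pi\}$. It is empty if $h_j<h_*$, where $h_*=\lambda^{2/(2s'+d)}/C$. The latter fact gives the bound for $r=\infty$. For finite $r$,

$$\int R(x,\lambda)^r\,dx\le C\big(\lambda h_0^{-d/2}\big)^r+C\sum_{j:\ h_j\ge h_*}\big(\lambda h_j^{-d/2}\big)^r\min\Big\{1,\big(h_j^{s+d/2}/\lambda\big)^\pi\Big\}.$$

As $j$ increases, the summands grow geometrically until $h_j\asymp\lambda^{2/(2s+d)}$, where they are of order $\lambda^{2sr/(2s+d)}$. After that they equal $\lambda^{r-\pi}h_j^{(r_0-r)d/2}$. For $r<r_0$ they then decay geometrically. For $r=r_0$ there are $O(\log T)$ equal terms. For $r>r_0$ they keep growing until $h_j\asymp h_*$, where they are of order $h_*^{s'r+d}$. This proves the error bounds.

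Finally, $r_0>2$ because $s\pi>d$. The last display thus gives

$$\int R(x,\lambda')^2\,dx\le C\lambda'^2m_0^d+C\lambda'^{4s/(2s+d)}\qquad\text{for every }\lambda'\ge\lambda .$$

Summing Theorem 1(c) over $\lambda'=2^l\lambda<1$, we obtain

$$M(\lambda)\le Cm_0^d\log T+C\lambda^{-2d/(2s+d)}\le C\lambda^{-2d/(2s+d)} .$$ □

## References

Audrino, F. and Bühlmann, P. (2009). Splines for financial volatility. *Journal of the Royal Statistical Society, Series B* **71**, 655–670.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* **4**, 384–414.

Barron, A.R., Cohen, A., Dahmen, W. and DeVore, R.A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics* **36**, 64–94.

Bickel, P.J., Ritov, Y. and Zakai, A. (2006). Some theory for generalized boosting algorithms. *Journal of Machine Learning Research* **7**, 705–732.

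Bühlmann, P. (2006). Boosting for high-dimensional linear models. *Annals of Statistics* **34**, 559–583.

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association* **98**, 324–339.

Campanato, S. (1964). Proprietà di una famiglia di spazi funzionali. *Annali della Scuola Normale Superiore di Pisa* **18**, 137–160.

Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics* **34**, 251–270.

Comte, F. and Rozenholc, Y. (2002). Adaptive estimation of mean and volatility functions in (auto-)regressive models. *Stochastic Processes and their Applications* **97**, 111–145.

Dahmen, W., DeVore, R. and Scherer, K. (1980). Multi-dimensional spline approximation. *SIAM Journal on Numerical Analysis* **17**, 380–402.

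Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis* **3**, 215–228.

DeVore, R.A. and Temlyakov, V.N. (1996). Some remarks on greedy algorithms. *Advances in Computational Mathematics* **5**, 173–187.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society, Series B* **57**, 301–369.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Annals of Statistics* **32**, 407–451.

Friedman, J.H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics* **29**, 1189–1232.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* **6**, 135–170.

Gribonval, R. and Vandergheynst, P. (2006). On the exponential convergence of matching pursuits in quasi-incoherent dictionaries. *IEEE Transactions on Information Theory* **52**, 255–261.

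Hansen, B.E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24**, 726–748.

Hoffmann, M. (1999). On nonparametric estimation in nonlinear AR(1)-models. *Statistics and Probability Letters* **44**, 29–45.

Klusowski, J.M. and Siegel, J.W. (2023). Sharp convergence rates for matching pursuit. arXiv:2307.07679.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* **35**, 454–466.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics* **25**, 929–947.

Luo, Y., Spindler, M. and Kück, J. (2016). High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.

Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections **5**, 273–292.

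Nitsche, J.A. and Schatz, A.H. (1974). Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation* **28**, 937–958.

Schumaker, L.L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press.

Shadrin, A.Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. *Acta Mathematica* **187**, 59–137.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* **10**, 1040–1053.

Tropp, J.A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Transactions on Information Theory* **50**, 2231–2242.

Vogt, M. (2018). On the differences between $L_2$-Boosting and the Lasso. arXiv:1812.05421.
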